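\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\loss}{\mathcal L}
\newcommand{\Wout}{W_{\rm out}}
\newcommand{\itemst}[1]{\smallskip\noindent$\bullet$ \textbf{#1}}

\title{The Exact Rate of Weight Decay in Overparameterized\\ Convolutional Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ConvResNeXt has $N$ residual blocks, each with $M$ parallel paths. The known guarantees for overparameterized ConvResNeXts are proved under norm constraints and treat $M$ and $N$ as exchangeable. We determine the error of the global minimizers of the weight decay objective itself, and find that it depends on $N$ but not on $M$. Consider $n$ samples, a Besov target of smoothness $\alpha$ on a $d$-dimensional manifold, paths of logarithmic depth, and $MN\ge n$. For each fixed $N$, the best rate that any weight decay coefficient achieves is exactly $n^{-2\alpha/(2N\alpha+d)}$, with no logarithmic factor. This is minimax only for $N=1$. For $N\ge\log n$, which includes ordinary overparameterized ConvResNets, the rate is logarithmic. We also find the exact rate when the output layer has its own coefficient. Finally, for every fixed $N\ge2$ there is a coefficient at which a local minimizer is minimax optimal while every global minimizer is inconsistent.
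\end{abstract}

\section{Introduction}

Residual networks \cite{he,xie} are usually trained with many more parameters than samples, and their standard explicit regularizer is weight decay. Much of the nonparametric theory of neural networks instead controls the estimator by limiting its size \cite{suzuki,oono,liu}. Zhang and Wang \cite{zw} removed this limit for parallel networks, and Zhang et al.\ \cite{source} removed it for ConvResNeXts. With paths of depth $L\asymp\log n$, the latter bound the excess logistic risk by $n^{-\alpha/(2\alpha+d)+o(1)}$ as soon as $MN$ is large enough. They conclude that overparameterization is harmless and that blocks and paths can be traded for each other.

Their theorem concerns empirical risk minimization under two norm constraints, one on the residual weights and one on the output layer. Weight decay is proposed as the practical substitute. In a nonconvex problem, however, the penalized objective need not recover the constrained solution for any coefficient. This leaves the motivating question open: how well does an overparameterized residual network generalize when it minimizes the weight decay objective?

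\subsection{Main Results}

We answer this question for the architecture of \cite{source}, with matching upper and lower bounds.

\itemst{} With one weight decay coefficient and a fixed number $N$ of blocks, the best achievable rate is
\[
n^{-\frac{2\alpha}{2N\alpha+d}} .
\]
The lower bound holds for all coefficients and all global minimizers at once, so it covers every tuning method. For $N\ge\log n$, the rate is $1/\log n$ up to a factor $\log\log n$.

\itemst{} We determine the rate when the residual weights and the output layer have separate coefficients $\lambda_1\ge\lambda_2$. For fixed $N\ge2$, the minimax rate $n^{-2\alpha/(2\alpha+d)}$ requires $\lambda_1/\lambda_2=n^{\Omega(\log n)}$. A polynomial ratio gives no improvement.

\itemst{} Below a critical coefficient, every global minimizer is inconsistent, for every target in the class. When $N\to\infty$, the transition is sharp and we find its constant.

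\itemst{} The loss is caused by global minimization. The same objective has a local minimizer with the minimax rate, at a coefficient for which all global minimizers are inconsistent.

\smallskip
The results follow from one fact, which we prove in both directions up to constants. For fixed $N$, the squared weight norm needed to store $H$ bits is proportional to $H^{1/N}$. A coefficient large enough to forbid storing $n$ noisy labels therefore charges $(H/n)^{1/N}$ for $H$ useful bits, whereas the statistically correct charge is $H/n$.

\subsection{Related Works}

Our work is closest to \cite{source}, and our compression lemma refines their idea of removing small paths. We do not contradict their theorem, which is about the constrained estimator. We do show that ordinary weight decay misses even their rate once $N>2+d/(2\alpha)$. Other guarantees for overparameterized ResNets use a path norm \cite{emw}, a weighted $\ell_1$ complexity \cite{jacot}, or the kernel regime, where rescaling the branches restores optimality \cite{yu}.

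It is classical that depth turns the squared norm into a fractional power of the scale of the function \cite{nts}. Boix-Adsera \cite{boix} computed this cost exactly for linear ResNets, and used residual blocks as cheap amplifiers in nonlinear ones. We use the same device. That work concerns the cost of a fixed function and does not give statistical rates.

Our constructions use bit extraction \cite{bmm}, in a folded form similar to that of \cite{vys}. Encoding sparse coefficient vectors to approximate Besov functions without logarithmic loss is due to Siegel \cite{siegel}. We need a version with bounded weights, which we prove. Our upper bound follows the method of Barron and Cover \cite{bc}. Description length has been used to analyze overfitting for discrete models \cite{ms,harel,zs}. Minimum-norm interpolation is known to be inconsistent in fixed dimension in several linear spaces \cite{rz,kar}, while spiky interpolants can be consistent \cite{haas}. Our networks can form such spikes, so we must show that no minimizer does.

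\smallskip\noindent\textbf{Roadmap.} Section 2 fixes the setting and Section 3 states the results. Section 4 outlines the proofs and proves the compression lemma. Section 5 discusses limitations. The appendices contain all remaining proofs.

\section{Preliminaries}

\subsection{Smooth manifold}

Let $\cM\subset[-1,1]^D$ be a compact smooth submanifold of dimension $d\ge1$ without boundary. Projection onto a tangent space is a local diffeomorphism. Hence there are finitely many open cubes $Q_a=\{\|x-x^a\|_\infty<r_a\}$ that cover $\cM$, and affine maps $\phi_a:\R^D\to\R^d$, such that $\phi_a$ maps $\cM\cap3Q_a$ diffeomorphically onto an open subset of $(0,1)^d$. Here $tQ_a$ is the concentric cube of radius $tr_a$.

Fix a smooth partition of unity $\chi_a$ with supports in $\cM\cap Q_a$. Write $\sigma(z)=\max\{z,0\}$ and
\[
\kappa_a(x)=\min\{1,\sigma(2-\|x-x^a\|_\infty/r_a)\}.
\]
This cutoff equals $1$ on $Q_a$ and $0$ outside $2Q_a$.

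\subsection{Besov functions on a smooth manifold}

Let $1\le p,q\le\infty$ and $\alpha>d/p$. The norm of $B^\alpha_{p,q}([0,1]^d)$ is $\|g\|_{L^p}+\|t^{-\alpha}w_{r,p}(g,t)\|_{L^q(dt/t)}$, where $w_{r,p}$ is the $L^p$ modulus of smoothness of order $r=\lfloor\alpha\rfloor+1$. For $f:\cM\to\R$, let $f_a=(f\chi_a)\circ\phi_a^{-1}$, extended by zero, and set $\|f\|_{B^\alpha_{p,q}(\cM)}=\sum_a\|f_a\|_{B^\alpha_{p,q}}$. Then
\begin{equation}\label{eq:charts}
f(x)=\sum_a\kappa_a(x)f_a(\phi_a(x)),\qquad x\in\cM .
\end{equation}

Fix an integer $m>\alpha+1$. Let $M_m$ be the cardinal B-spline of degree $m$, supported on $[0,m+1]$. Put $M_{k,j}(u)=\prod_{l=1}^dM_m(2^ku_l-j_l)$ for $k\ge0$ and $j\in\{-m,\dots,2^k\}^d$.

\begin{proposition}[\cite{dp}; see also \cite{suzuki}]\label{prop:spline}
Every $g\in B^\alpha_{p,q}([0,1]^d)$ has an expansion $g=\sum_{k,j}c_{k,j}M_{k,j}$ such that $\|(c_{k,j})_j\|_{\ell^p}\le C2^{-k(\alpha-d/p)}\|g\|_{B^\alpha_{p,q}}$ for all $k$.
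\end{proposition}

The series converges uniformly, because $M_{k,j}\ge0$ and $\sum_jM_{k,j}\le1$.

\subsection{Architecture of ConvResNeXt}

We use the architecture of \cite{source}. A state $z\in\R^{D\times w}$ has rows $z_1,\dots,z_D$ and $w$ channels. A kernel $W$ of size $K\ge2$ consists of matrices $W_{(1)},\dots,W_{(K)}\in\R^{w\times w}$ and acts by
\[
(W\star z)_i=\sum_{k=1}^KW_{(k)}z_{i+k-1},\qquad z_i=0\text{ for }i>D .
\]

\begin{definition}
A path is a map $g(z)=W_L\star\sigma(W_{L-1}\star\cdots\sigma(W_1\star z))$. A ConvResNeXt with $N$ blocks of $M$ paths is
\[
f_\theta(x)=\Big\langle \Wout,\ \Big(\mathrm{id}+\sum_{i=1}^Mg_{N,i}\Big)\circ\cdots\circ\Big(\mathrm{id}+\sum_{i=1}^Mg_{1,i}\Big)(\mathrm{pad}(x))\Big\rangle ,
\]
where $\Wout\in\R^{D\times w}$. The first channel of $\mathrm{pad}(x)$ is $x$, the second is constant $1$, and the others are zero. We write $\theta=(\theta_{\rm res},\Wout)$.
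\end{definition}

The case $M=1$ is a ConvResNet.

\section{Theory}

We observe $n$ i.i.d.\ pairs $(x_i,y_i)$ with $x_i\sim\mu$, $y_i\in\{0,1\}$ and $\mathbb P(y=1\mid x)=\eta_{f^*}(x)$, where $\eta_f=1/(1+e^{-f})$.

\begin{assumption}\label{as:data}
The density of $\mu$ with respect to volume on $\cM$ is bounded above and below by positive constants. The target $f^*$ lies in $\cB=\{f:\|f\|_{B^\alpha_{p,q}(\cM)}\le C_{\rm F}\}$, where $C_{\rm F}>0$.
\end{assumption}

Let $F=\sup_{f\in\cB}\|f\|_\infty<\infty$. We measure the error by
\[
R(f)=\int(\eta_f-\eta_{f^*})^2\,d\mu .
\]
The excess logistic risk of $f$ is at least $2R(f)$, by Pinsker's inequality. After $f$ is clipped to $[-F,F]$, it is at most $CR(f)$. Our bounds therefore transfer to the excess logistic risk, with clipping for the upper bounds. The minimax rate is the classical $n^{-2\alpha/(2\alpha+d)}$ \cite{stone}.

Let $\loss_n(f)=\frac1n\sum_i[\log(1+e^{f(x_i)})-y_if(x_i)]$. We study the global minimizers $\hat\theta$ of
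\begin{equation}\label{eq:obj}
\loss_n(f_\theta)+\lambda_1\|\theta_{\rm res}\|_2^2+\lambda_2\|\Wout\|_{\rm F}^2 ,
\end{equation}
and write $\hat f=f_{\hat\theta}$. This is the penalized problem of \cite{source}, without their restriction on the range of $f_\theta$. Set
\[
\lambda=L\lambda_1,\qquad\rho=(\lambda_1/\lambda_2)^{1/L},\qquad S(\theta)=\big(\|\theta_{\rm res}\|_2^2+\rho^{-L}\|\Wout\|_{\rm F}^2\big)/L .
\]
Then \eqref{eq:obj} equals $\loss_n(f_\theta)+\lambda S(\theta)$. \emph{Ordinary weight decay} is the case $\rho=1$.

\begin{assumption}\label{as:net}
The kernel size $K$ and the width $w\ge w_0$ are fixed, and
\[
L_0\log n\le L\le L_1\log n,\qquad MN\ge n,\qquad1\le\rho\le n/L^2,\qquad\lambda\ge e^{-n}.
\]
Here $w_0$ and $L_0\ge1$ are constants determined by $\cM$ and $\cB$, and $L_1>L_0$ is any constant.
\end{assumption}

Both assumptions hold throughout, and $n$ is sufficiently large. Unless stated otherwise, the positive constants $c,C$ depend only on $\cM,\mu,\cB,K,w,L_1$. In particular, they do not depend on $M$, $N$, $\rho$, $\lambda$ or $f^*$.

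The number of blocks enters through the concave functions
\[
\psi(h)=\min_{k\in\{1,\dots,N\}}k\,h^{1/k},\qquad\Psi(H)=\psi\Big(\frac{H}{L^2\rho}\Big).
\]
Define the \emph{capacity} $H(\theta)$ and the \emph{critical coefficient} $\lambda_c$ by
\[
S(\theta)=\Psi(H(\theta)),\qquad\lambda_c=1/\Psi(n).
\]

\subsection{Approximation theory}

Lemma \ref{lem:code} below shows that a network can be described by $O(L^2+H(\theta))$ bits. Our first theorem shows that all these bits can be used.

\begin{theorem}\label{thm:app}
\emph{(a)} There is a set $\Omega$ with $\mu(\Omega)\le n^{-4}$ and the following property. For every $f^*\in\cB$ and $L^2\log^2L\le H\le n$, there is $\theta_H$ with $H(\theta_H)\le CH$ and
\[
|f_{\theta_H}-f^*|\le CH^{-\alpha/d}+1/n\quad\text{on }\cM\setminus\Omega .
\]
\emph{(b)} With probability at least $1-n^{-3}$ over $x_1,\dots,x_n$, for every choice of labels there is $\theta$ with $H(\theta)\le Cn$ and $f_\theta(x_i)=2n(2y_i-1)$ for all $i$.
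\end{theorem}

\subsection{Estimation theory}

Let
\[
r(\lambda;H_0)=\inf_{H\ge H_0}\big\{H^{-2\alpha/d}+\lambda\Psi(H)\big\}.
\]

\begin{theorem}\label{thm:est}
There are constants $c_1,C_1$ for which each statement below holds with probability at least $1-1/n$, simultaneously for all indicated $\lambda$ and all global minimizers.

\emph{(a)} For every $f^*\in\cB$: if $\lambda\le c_1\lambda_c$, then $R(\hat f)\ge c$.

\emph{(b)} For every $f^*\in\cB$: if $\lambda\ge C_1\lambda_c$, then $R(\hat f)\le C\,r(\lambda;L^2\log^2L)$.

\emph{(c)} For every $\lambda_0\ge\lambda_c$ there is $f^*\in\cB$ such that: if $\lambda\ge c_1\lambda_0$, then $R(\hat f)\ge c\min\{1,r(\lambda_0;L^2)\}$.
\end{theorem}

By concavity, $r(\lambda;L^2\log^2L)\le(\log L)^2\,r(\lambda;L^2)$. So the bounds match up to $O((\log\log n)^2)$ for every architecture. For fixed $N$, the optimally tuned bounds match up to constants.

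To state this, say that \emph{the rate of weight decay is $\varepsilon_n$} if two conditions hold. First, some deterministic $\lambda$ gives $R(\hat f)\le C\varepsilon_n$ for every $f^*\in\cB$. Second, for some $f^*\in\cB$, possibly depending on $n$, all global minimizers for all $\lambda$ satisfy $R(\hat f)\ge c\varepsilon_n$. Both must hold with probability at least $1-1/n$.

\begin{corollary}\label{cor:rate}
In \emph{(a)} and \emph{(b)}, $N$ is fixed and the constants may depend on it.

\emph{(a)} The rate of ordinary weight decay is $\varepsilon_n=n^{-2\alpha/(2N\alpha+d)}$. Moreover, there is one $f^*\in\cB$, independent of $n$, for which the lower bound $c\,\varepsilon_n/\log^4n$ holds for all large $n$.

\emph{(b)} For general $\rho$, the rate is
\[
\min\Big\{n^{-\frac{2\alpha}{2N\alpha+d}},\ n_{\rm eff}^{-\frac{2\alpha}{2\alpha+d}}\Big\},\qquad n_{\rm eff}=n^{1/N}(L^2\rho)^{1-1/N}.
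\]

\emph{(c)} If $N\ge\log n$, the rate of ordinary weight decay lies between $1/\log n$ and $\log\log n/\log n$.
\end{corollary}

We draw three consequences.

\itemst{Paths are free, blocks are not.} Once $MN\ge n$, the rate does not depend on $M$. Each added block lowers its exponent.

\itemst{Moderate reweighting does not help.} If $\lambda_1/\lambda_2\le n^{C}$, then $\rho$ is bounded and (b) reduces to (a). The same holds if every path is multiplied by a factor $\beta\in[n^{-C},1]$, which amounts to $\rho=\beta^{-2/L^2}$. For fixed $N\ge2$, the minimax rate is attained exactly when $\rho\asymp n/L^2$.

\itemst{Overfitting is not benign.} Theorem \ref{thm:est}(a) bounds the population error for every target and every admissible design, including the uniform one.

\smallskip
For deep networks, the window between $c_1\lambda_c$ and $C_1\lambda_c$ closes.

\begin{theorem}\label{thm:sharp}
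Let $\rho=1$ and $N=N_n\to\infty$. Fix $f^*\in\cB$, let $\loss^*=\E\loss_n(f^*)$ be its Bayes logistic risk, and take $\lambda=\beta\lambda_c$ with $\beta>0$ fixed. If $\beta>\loss^*$, then $R(\hat f)\to0$ in probability. If $\beta<\loss^*$, then $R(\hat f)$ exceeds a positive constant with probability tending to one.
\end{theorem}

For $N\ge\log n$, the threshold is $\lambda_1=\lambda_2=(1+o(1))\loss^*/(eL\log n)$. Our last theorem shows that good solutions survive below the threshold, although they are not global minimizers.

\begin{theorem}\label{thm:local}
Let $\rho=1$ and $N\ge2$. There is a deterministic $\lambda$ such that, for every $f^*\in\cB$, the following holds with probability at least $1-1/n$. The objective \eqref{eq:obj} has a local minimizer $\tilde\theta$ with
\[
R(f_{\tilde\theta})\le C\min\{N,\log n\}\,n^{-\frac{2\alpha}{2\alpha+d}},
\]
and every global minimizer has $R(\hat f)\ge c$.
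\end{theorem}

\section{Proof overview}

The elementary properties of $\psi$ that we use are collected in Lemma \ref{lem:psi}.

\subsection{Approximation error}

The \emph{load} of a path is $t=\frac1L\sum_{l=1}^L\|W_l\|_{\rm F}^2$. Appendix \ref{app:app} proves Theorem \ref{thm:app} in three steps.

\itemst{Step 1: Share one amplifier among all paths.} Take $P$ paths of bounded load. Shrink them until their total load is about $P^{1/k}$, and restore the scale with $k-1$ further blocks of the same load. For $\rho=1$, the total is about $kP^{1/k}$. This is the origin of $\psi$.

\itemst{Step 2: Store $L^2$ bits in each path.} A path of bounded load can hold about $L$ words of about $L$ bits, select one of them, and decode it. This yields a membership test for sparse sets that uses the optimal order of bits.

\itemst{Step 3: Encode the target or the labels.} Quantized B-spline coefficients and labeled sample points are both described by a small number of sparse sets.

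\subsection{Estimation error}

The main difficulty is to rule out minimizers that fit the noise with narrow spikes and stay close to $f^*$ elsewhere. Theorem \ref{thm:app}(b) implies that every minimizer has capacity $O(n)$. An exponential moment of high order shows that a function described by $O(n)$ bits cannot both fit the noise and have vanishing error. This argument leaves no room for a logarithmic factor, so we need the following bound.

\begin{lemma}\label{lem:code}
There is a countable family $\cG$ of functions, depending only on $n,L,D,K,w$, with code lengths $|g|$ satisfying $\sum_{g\in\cG}e^{-|g|}\le1$, and with the following property. If $H(\theta)\le nL^2$, there is $g\in\cG$ with
\[
\|f_\theta-g\|_\infty\le1/n,\qquad|g|\le C(L^2+H(\theta)).
\]
If $H(\theta)\le cL^2$, then $g$ can be taken affine.
\end{lemma}

\begin{proof}
Put $s=S(\theta)$, $h=H(\theta)/L^2\le n$ and $G=h/\rho$. Thus $s=\psi(G)\le n$ and $\|\Wout\|_{\rm F}\le\rho^{L/2}\sqrt{Ln}$.

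\emph{Lipschitz constants.} Use the norm $\|z\|_*=\max_iL^{(i-1)/2}\|z_i\|_2$, for which $\sigma$ is $1$-Lipschitz. By Cauchy--Schwarz,
\[
\|W\star z\|_*\le\sum_kL^{-(k-1)/2}\|W_{(k)}\|_{\rm F}\|z\|_*\le(1-1/L)^{-1/2}\|W\|_{\rm F}\|z\|_* .
\]
Let $t_\pi$ be the load of path $\pi$. By homogeneity and the AM--GM inequality, we may rescale its layers, without changing the path, so that each has norm at most $\sqrt{t_\pi}$. Since $(1-1/L)^{-L/2}\le2$, the path is $2t_\pi^{L/2}$-Lipschitz. It also maps $0$ to $0$.

Let $s_j$ be the total load of block $j$, and let $m_j$ be the maximum of $1$ and the loads in that block. The block is Lipschitz with constant $\Lambda_j=m_j^{L/2}(1+2s_j)$. We claim that
\begin{equation}\label{eq:prod}
\prod_j(1+2s_j)\le(1+2s/N)^N\le e^6\max\{1,G\}^6 .
\end{equation}
If $s>3N$, the middle term is at most $(s/N)^{2N}\le G^2$, by Lemma \ref{lem:psi}(iv). If $s\le3N$, it is at most $e^{2s}$, and the same lemma gives $\max\{1,G\}\ge3^{\lfloor s/3\rfloor}\ge e^{s/3-1}$.

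\emph{Influence of a path.} For $\pi$ in block $j$, let $u_\pi=\rho\,t_\pi\prod_{i\ne j}m_i$. In each block with $m_j>1$, call one path of load $m_j$ its \emph{leader}. A leader satisfies $1\le u_\pi\le h$, by Lemma \ref{lem:psi}(iv). Its block contributes a factor of at least $3$ to \eqref{eq:prod}. So if leaders exist, there are at most $6(1+\log h)$ of them.

Let $s'$ be the total load of all other paths. For any $j$, the number $s'$ and the loads of the leaders outside block $j$ are at most $N$ numbers, with sum at most $s$. Hence
\begin{equation}\label{eq:infl}
\sum_{\pi\text{ not a leader}}u_\pi\le\rho\,s'\max_j\prod_{i\ne j}m_i\le\rho G=h .
\end{equation}

Suppose that we modify the paths without increasing any layer norm, and that the output of path $\pi$ at any $z$ changes by at most $2\gamma_\pi t_\pi^{L/2}\|z\|_*$. Replace the blocks one at a time, and use \eqref{eq:prod} and $\|\mathrm{pad}(x)\|_*\le\sqrt2L^{(D-1)/2}$. The output of the network changes by at most
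\begin{equation}\label{eq:pert}
\sqrt D\,\|\Wout\|_{\rm F}\|\mathrm{pad}(x)\|_*\sum_j\Big(\prod_{i\ne j}\Lambda_i\Big)\sum_{\pi\in j}2\gamma_\pi t_\pi^{L/2}\le n^7\sum_\pi\gamma_\pi u_\pi^{L/2}.
\end{equation}

\emph{Pruning and rounding.} Let $u_0=e^{-20}$, so that $u_0^{L/2}\le n^{-10}$. Delete all paths with $u_\pi\le u_0$; none is a leader. For these paths $\gamma_\pi=1$, and by \eqref{eq:infl} their terms in the last sum total at most $hu_0^{L/2-1}\le Cn^{-9}$. Using \eqref{eq:infl}, $1+\log x\le x$ and the count of leaders, the remaining paths satisfy
\begin{equation}\label{eq:count}
\sum_{\pi\text{ kept}}\big(1+\log(u_\pi/u_0)\big)\le Ch .
\end{equation}
Round the weights of each kept path toward zero to multiples of $2^{-b_\pi}$, where
\[
b_\pi=\big\lceil\tfrac L2\log_2(u_\pi/u_0)+\log_2n\big\rceil .
\]
Replacing one layer at a time shows that we may take $\gamma_\pi=Lw\sqrt K\,2^{-b_\pi}t_\pi^{-1/2}$. A kept path has $t_\pi\ge u_0/n$, because $\rho\prod_im_i\le\max\{\rho,h\}\le n$. Thus $\gamma_\pi u_\pi^{L/2}\le u_0^{L/2}$ for large $n$. By \eqref{eq:pert} and \eqref{eq:count}, the total change is at most $Cn^{-2}$.

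The final state and $\Wout$ have norms at most $n^{L/2+7}$. So $O(L^2)$ bits describe $\Wout$ with a further error of $n^{-2}$.

\emph{The code.} List the kept paths in order. For each, record whether it starts a new block, then $b_\pi$ in unary, and then its $Kw^2L$ weights. Each weight is at most $\sqrt n$ in absolute value and needs $O(b_\pi)$ bits. Empty blocks are identities and are not recorded. End with a stop flag and $\Wout$. This is a prefix code, and by \eqref{eq:count} its length is at most $CL\sum_\pi b_\pi+CL^2\le CL^2(1+h)$. Kraft's inequality gives the bound on $\sum e^{-|g|}$. If $h\le u_0$, every path is deleted and $g$ is affine.
\end{proof}

Appendix \ref{app:est} proves Theorem \ref{thm:est}(a,b) and Theorems \ref{thm:sharp} and \ref{thm:local}. Appendix \ref{app:low} proves Theorem \ref{thm:est}(c) and Corollary \ref{cor:rate}.

\section{Discussions}

The weight norm controls the complexity of a ConvResNeXt of any size. Used as an additive penalty, however, it is a concave function of that complexity, and each block makes it more concave. Theorem \ref{thm:local} shows that this matters for the common practice of separating statistics from optimization by studying global minimizers. An explanation of fast rates for these networks under ordinary weight decay has to use which minimizer the algorithm finds.

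We do not show that gradient methods find the good local minimizer. As in the near-optimal regime of \cite{source}, our paths have fixed width and logarithmic depth, and there are no normalization layers. The exact exponent for paths of fixed depth, such as $L=2$ or $3$, is not settled here.

\appendix

\section{Proof of the approximation theory}\label{app:app}

Call a function \emph{elementary} if it is computed by a fully connected ReLU network with width at most $A$, depth at most $A\log n$, weights bounded by $A$, and biases bounded by $n^A$. The constant $A$ is enlarged finitely many times below and depends only on $\cM$ and $\cB$. We then choose $w_0$ and $L_0$ large in terms of $A$ and $D$.

A bounded number of elementary maps can be composed or run in parallel. Signed values are carried as $\sigma(v)-\sigma(-v)$. Minima, maxima and absolute values take one layer. Multiplication by a constant of size $n^C$ is elementary, by repeated doubling. Write $\ell=\lceil\log_2n\rceil$.

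\subsection{Sharing one amplifier among all paths}

\begin{lemma}\label{lem:sum}
If $f$ is a sum of $P$ elementary functions on $[-1,1]^D$, where $1\le P\le Cn/L^2$, then $f=f_\theta$ for some $\theta$ with $H(\theta)\le CL^2P$.
\end{lemma}

\begin{proof}
\emph{One path.} Let $g$ be elementary and $a>0$. We build a path that reads only channels 1 and 2, writes only to channel 3, writes $ag(x)$ to entry $(1,3)$, and has load at most $C_0a^{2/L}$, where $C_0\ge1$.

The first layer forms $x_i+1$ and the constant $n^A$ in row $i$. The next $D-1$ layers use $W_{(2)}$ to copy $x_2+1,\dots,x_D+1$ into separate channels of row 1. All later layers use only $W_{(1)}$, so they act on each row separately. Identity layers bring the total depth to $L$, and the remaining layers simulate $g$, taking biases from the constant channel. The product of the layer norms is at most $C^Ln^A\le C_0^{L/2}$. Multiplying by $a$ and equalizing the layer norms gives the claim.

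Let $b=\max|f|$, which is at most $n^C$. After enlarging $C_0$, the claim also holds for the constants $\pm b$, using a chain of $L$ weights of size $b^{1/L}$.

\emph{The network.} Let $h=eC_0(P+1)/\rho$, let $k\le\ell$ attain $\psi(h)$, and put
\[
v=h^{1/k},\qquad\Gamma=(1+v^{L/2})^{k-1},\qquad a_*=(e/\rho)^{L/2}.
\]
First, $P+1$ paths write $(a_*/\Gamma)(f+b)\ge0$ to entry $(1,3)$. Their total load is at most $h/v^{k-1}=v$.

Each of the next $k-1$ blocks contains one amplifier path. Every layer of this path has a single nonzero weight $\sqrt v$, placed in $W_{(1)}$ from channel 3 to channel 3. The path has load $v$, and its block multiplies entry $(1,3)$ by $1+v^{L/2}$.

Finally, one path of load at most $eC_0/\rho$ adds $-a_*b$, and $\Wout$ reads entry $(1,3)$ with weight $1/a_*$. The output is $f$. The output layer contributes $e^{-L}/L\le1/\rho$ to $S$. Hence $S(\theta)\le\psi(h)+(eC_0+1)/\rho$, which is at most $\Psi(CL^2P)$ by Lemma \ref{lem:psi}(iii).

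\emph{Placement.} If $M\ge P+2$, put the first $P+1$ paths in block 1 and the last path in block $k$. Otherwise $N\ge n/M\ge cL^2$. The first $P+1$ paths do not read channel 3, so we may spread them over consecutive blocks. The construction then uses at most $(P+1)N/n+1+k\le N$ blocks.
\end{proof}

\subsection{Storing sparse sets}

\emph{Reading digits.} Let $Q,2^k\le n^C$, and let $u\in(0,2^k)$ be at distance at least $1/Q$ from the integers. Start from $v=Qu$ and $d_k=0$. For $j=k-1,\dots,0$, compute
\[
\zeta=\sigma(v-Q2^j+1)-\sigma(v-Q2^j),\qquad d_j=|\zeta-d_{j+1}|,\qquad v\leftarrow\min\{v,\,Q2^{j+1}-v\}.
\]
Then $d_{k-1},\dots,d_0$ are the binary digits of $\lfloor u\rfloor$. Indeed, before step $j$, the digits of $\lfloor v/Q\rfloor$ are digits $j,\dots,0$ of $\lfloor u\rfloor$, all complemented if $d_{j+1}=1$. The number $\zeta$ is the first of them. The fold removes it, complements the others if $\zeta=1$, and preserves the distance of $v/Q$ to the integers.

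Each digit takes $O(1)$ layers with bounded weights, and any string of consecutive digits can be assembled by Horner's rule. So an elementary function equals $\lfloor u\rfloor$ at all such $u$. The digits of an integer are read by first adding $1/2$.

\begin{lemma}\label{lem:set}
Let $U\le n^C$ be an integer, $1\le E\le U$, and $T\subset\{0,\dots,U-1\}$ with $|T|\le E$. There are at most $C(1+E\log(2U/E)/\ell^2)$ elementary functions $\R\to[0,1]$ whose sum equals $\mathbf 1_T$ on the integers.
\end{lemma}

\begin{proof}
Let $b=\lceil\log_2(2U/E)\rceil$. List in increasing order the union of $T$ and the multiples of $2^{b-1}$ in $[0,U)$. The list has at most $3E$ entries, and consecutive entries differ by less than $2^b$.

Cut the list into runs of $\lceil\ell/b\rceil$ entries. Encode each run by an integer word with $\lceil\ell/b\rceil(b+1)=O(\ell)$ digits. For each entry, the word holds a flag for membership in $T$ and then the gap to the next entry of the run. Unused digits are zero. Group the runs $\ell$ at a time. There are at most $2+3Eb/\ell^2$ groups, and we build one function for each.

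Let the input be an integer $i$, and let $Q\le n^C$ exceed $U$ and all words. For a run with endpoints $i'\le i''$ and a constant $0\le z\le Q$,
\[
\sigma\big(z-\sigma(Qi'-Qi)-\sigma(Qi-Qi'')\big)=z\,\mathbf 1\{i'\le i\le i''\}.
\]
Compute $Qi$ once, and accumulate these expressions over the runs of the group. In $O(\ell)$ layers, this gives the word and the first entry $i'$ of the run whose range contains $i$. Both are zero if there is no such run.

Set $o=i-i'$ and read the word. For each flag $\zeta$, add $\min\{\zeta,\sigma(1-|o|)\}$ to the output, and then subtract the following gap from $o$. This takes $O(\ell)$ layers. The output is $1$ if $i$ is an entry of the group that lies in $T$, and is $0$ otherwise. Clip it to $[0,1]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:app}(a)}

Fix a chart $a$ and expand $f^*_a$ by Proposition \ref{prop:spline}. If $p=\infty$, the coefficient bound also holds for any finite $p>\max\{1,d/\alpha\}$, so assume $p<\infty$. Choose $0<p'<p$ and $\nu>0$ with $p'(\alpha-\nu)>d$. Put
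\[
k_*=\lceil d^{-1}\log_2H\rceil,\qquad\delta_k=2^{-\alpha k_*-\nu|k-k_*|}.
\]
Round each $c_{k,j}$ toward zero to a multiple of $\delta_k$. The uniform error is at most $\sum_k\delta_k\le CH^{-\alpha/d}$.

Expand the integer multiples in binary. The rounded series becomes a sum of terms
\[
\pm2^b\delta_k\sum_{j\in T}M_{k,j},
\]
with one set $T$ for each level $k$, digit $b\ge0$, sign, and residue class of $j$ modulo $m+1$.

\emph{Counting bits.} Every $j\in T$ satisfies $2^b\delta_k\le|c_{k,j}|\le C2^{-k(\alpha-d/p)}$. Since $\nu<\alpha-d/p$, a nonempty $T$ has $k,b\le Ck_*$ and $2^b\delta_k\le C$. Let
\[
U=2^{(k+1)d},\qquad z=b+\alpha(k-k_*)-\nu|k-k_*|.
\]
The $\ell^p$ bound gives $|T|\le E:=U\min\{1,C2^{-pz}\}$, and so $E\log(2U/E)\le C2^{kd}2^{-p'\max\{z,0\}}$. The sum of these quantities over all nonempty sets is at most
\[
C\sum_{k\le k_*}2^{kd}(1+k_*-k)+C\sum_{k>k_*}2^{kd}2^{-p'(\alpha-\nu)(k-k_*)}\le CH .
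\]
Write the indices of a residue class as $j=j_0+(m+1)i$, with $j_0\in\{-m,\dots,0\}^d$ and $0\le i_l<2^{k+1}$. Concatenating digits identifies $i$ with an integer below $U$. Lemma \ref{lem:set} represents all the sets by at most $C(\log^2H+H/\ell^2)$ elementary functions $\xi$. This is at most $CH/L^2$, because $H\ge L^2\log^2L$.

\emph{Evaluating the splines.} For $x\in\cM\cap2Q_a$, let $u=(2^k\phi_a(x)-j_0)/(m+1)$. Within the residue class, only the spline with $i=\lfloor u\rfloor$ can be nonzero at $\phi_a(x)$. So each $\xi$ contributes to \eqref{eq:charts} the term
\begin{equation}\label{eq:term}
\pm2^b\delta_k\,\kappa_a(x)\,\xi(\lfloor u\rfloor)\prod_{l=1}^dM_m\big((m+1)(u_l-\lfloor u_l\rfloor)\big).
\end{equation}
Compute the floors by reading digits with $Q=n^5$, and clip the arguments of $M_m$ to $[0,m+1]$. The spline $M_m$ is a linear combination of the powers $\sigma(\cdot-i)^m$, $0\le i\le m+1$. Thus \eqref{eq:term} is a polynomial of bounded degree and coefficients in boundedly many bounded elementary functions.

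Let $\Theta(v)=2\min\{v,1-v\}$. By \cite[Proposition 2]{yar}, $v-\sum_{i=1}^I4^{-i}\Theta^{\circ i}(v)$ approximates $v^2$ on $[0,1]$ within $4^{-I-1}$. By polarization, an elementary function approximates our polynomial within $n^{-2}$. Outside $2Q_a$ the polynomial is zero, whatever the digit reader returns.

Let $\Omega$ consist of the points $x\in\cM\cap2Q_a$ at which some $u_l$ is within $n^{-5}$ of an integer, for some $a$, $j_0$ and $k\le C\log n$. The image under $\phi_a$ of $\mu$ restricted to $2Q_a$ has bounded density. Hence $\mu(\Omega)\le Cn^{-5}\log n\le n^{-4}$. Sum over the charts and apply Lemma \ref{lem:sum}. There are at most $n$ terms, so the multiplication errors total at most $1/n$. \qed

\subsection{Proof of Theorem \ref{thm:app}(b)}

Let $u_a$ be the first coordinate of $\phi_a$. Call a sample point in $2Q_a$ \emph{crowded} at level $k$ if another sample point in $2Q_a$ has the same value of $\lfloor2^ku_a\rfloor$. The expected number of crowded points is at most $Cn^22^{-k}$. Changing one sample point changes this number by at most $2$.

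By McDiarmid's inequality, Markov's inequality and a union bound, the following hold for all $a$ and $\ell\le k\le6\ell$, with probability at least $1-n^{-3}$:
\begin{itemize}
\item at most $Cn^22^{-k}+n^{3/4}$ points are crowded at level $k$, and none is crowded at level $6\ell$;
\item for every $x_i\in2Q_a$, the number $2^ku_a(x_i)$ is at distance at least $n^{-5}$ from the integers.
\end{itemize}

Assign $x_i$ to the first cube $Q_a$ that contains it, and to the first level $k\ge\ell$ at which it is not crowded in that chart. Let $T_{a,k}$ collect the values $\lfloor2^ku_a(x_i)\rfloor$ of the points assigned to $(a,k)$ that have label $1$. Then
\[
|T_{a,k}|\le E_k:=\min\{n,\,Cn2^{\ell-k}+n^{3/4}\},\qquad\sum_kE_k\log(2^{k+1}/E_k)\le C\sum_kE_k(1+k-\ell)\le Cn .
\]
Lemma \ref{lem:set} represents all these sets by at most $Cn/L^2$ functions $\xi$.

Consider the sum of the corresponding elementary functions $\min\{\kappa_a(x),\xi(\lfloor2^ku_a(x)\rfloor)\}$, with floors computed by reading digits. Each value in $T_{a,k}$ is taken by exactly one sample point in $2Q_a$, and $\kappa_a=1$ at that point. So the sum equals $y_i$ at $x_i$. Multiply each term by $4n$, add the constant $-2n$, and apply Lemma \ref{lem:sum}. \qed

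\section{Proof of the estimation theory}\label{app:est}

\subsection{Deviation inequalities}

Write $\Delta(\theta)=\loss_n(f_\theta)-\loss_n(f^*)$.

\begin{lemma}\label{lem:dev}
Fix $f^*\in\cB$ and $\tau\ge2$. There are constants $C_2,C_3\ge1$ that do not depend on $\tau$, and a constant $C_\tau$, such that the following hold with probability at least $1-1/n$. For all $\theta$ with $H(\theta)\le nL^2$,
\begin{align}
R(f_\theta)&\le2\Delta(\theta)+C_2(L^2+H(\theta))/n,\label{eq:I}\\
-\Delta(\theta)&\le C_\tau\big(R(f_\theta)+L^2/n\big)+C_2H(\theta)/(\tau n).\label{eq:II}
\end{align}
For the zero network and for all the networks $\theta_H$ of Theorem \ref{thm:app}(a),
\begin{equation}\label{eq:comp}
\Delta(0)\le C\big(\|f^*\|_\infty^2+L^2/n\big),\qquad\Delta(\theta_H)\le C\big(H^{-2\alpha/d}+L^2/n\big).
\end{equation}
For all $\lambda$ and all global minimizers,
\begin{equation}\label{eq:III}
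\loss_n(\hat f)\le\lambda\Psi(C_3n),\qquad H(\hat\theta)\le C_3n\min\{1,\lambda_cS(\hat\theta)\}.
\end{equation}
\end{lemma}

\begin{proof}
For $g\in\cG$, let $Z$ be the likelihood ratio of $g$ to $f^*$ at one observation. Then $0\le Z\le1+e^F$, $\E Z=1$ and $\E(Z-1)^2\le CR(g)$. Taylor's theorem gives $\E Z^\tau\le1+C_\tau R(g)$. Since $(\sqrt a-\sqrt b)^2\ge(a-b)^2/4$ on $[0,1]$, we also have
\[
\E Z^{1/2}=1-\tfrac12\E(\sqrt Z-1)^2\le1-R(g)/4 .
\]
For $t\in\{1/2,\tau\}$, apply Markov's inequality to $\prod_iZ_i^t$ and take a union bound over $\cG$. With probability at least $1-2n^{-3}$, all $g$ satisfy
\[
tn\big(\loss_n(f^*)-\loss_n(g)\big)\le n\log\E Z^t+|g|+3\log n .
\]
Both $\loss_n$ and $R$ are $1$-Lipschitz in the uniform norm, so Lemma \ref{lem:code} yields \eqref{eq:I} and \eqref{eq:II}.

For a fixed $g$ bounded by a constant, $\E Z^{-1}\le1+C\|g-f^*\|_\infty^2$. Hence
\[
\loss_n(g)-\loss_n(f^*)\le C\|g-f^*\|_\infty^2+3(\log n)/n
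\]
with probability at least $1-n^{-3}$. Apply this to $g=0$, and to the functions that equal $f_{\theta_H}$ off $\Omega$ and $f^*$ on $\Omega$. We may take $\theta_H=\theta_{\lceil H\rceil}$, so there are at most $n$ such functions. With probability at least $1-n^{-3}$, no sample point lies in $\Omega$. This proves \eqref{eq:comp}.

The network of Theorem \ref{thm:app}(b) has loss at most $e^{-2n}\le\lambda/\rho$. By minimality and Lemma \ref{lem:psi}(iii),
\[
\loss_n(\hat f)+\lambda\Psi(H(\hat\theta))\le\lambda\big(\Psi(Cn)+1/\rho\big)\le\lambda\Psi(C_3n).
\]
This gives the bound on the loss and $H(\hat\theta)\le C_3n$. Finally, Lemma \ref{lem:psi}(i) gives $\lambda_cS(\hat\theta)\ge\min\{1,H(\hat\theta)/n\}\ge H(\hat\theta)/(C_3n)$.
\end{proof}

In particular, \eqref{eq:I} and \eqref{eq:II} apply to every global minimizer. From now on we work on the event of this lemma, with
\[
c_0=\log(1+e^{-F}),\qquad c_1=\frac{c_0}{2C_3},\qquad C_1=C_2C_3,\qquad\tau=\frac{2C_2C_3}{c_1}.
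\]

\subsection{Proof of Theorem \ref{thm:est}(a,b)}

(a) We always have $\loss_n(f^*)\ge c_0$. If $\lambda\le c_1\lambda_c$, then \eqref{eq:III} and concavity give $\loss_n(\hat f)\le c_1C_3=c_0/2$. By \eqref{eq:II} and \eqref{eq:III},
\[
c_0/2\le-\Delta(\hat\theta)\le C_\tau\big(R(\hat f)+L^2/n\big)+c_1/2 .
\]
Since $c_1\le c_0/2$, we get $R(\hat f)\ge c_0/(8C_\tau)$ for large $n$.

(b) If $\lambda\ge C_1\lambda_c$, then \eqref{eq:III} gives $C_2H(\hat\theta)/n\le\lambda S(\hat\theta)$. Let $L^2\log^2L\le H\le n$. By \eqref{eq:I}, minimality and \eqref{eq:comp},
\[
R(\hat f)\le2\big(\Delta(\theta_H)+\lambda S(\theta_H)\big)+C_2L^2/n\le C\big(H^{-2\alpha/d}+\lambda\Psi(H)\big).
\]
Here we used $S(\theta_H)\le C\Psi(H)$ and $L^2/n\le\lambda\Psi(H)$. For $H>n$ the bound is trivial, because $R\le1\le\lambda\Psi(H)$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Fix $t>0$. For each fixed $k$, we have $(k+1)h^{1/(k+1)}<kh^{1/k}$ when $h$ is large. Since $N\to\infty$, the index that attains $\psi(tn/L^2)$ tends to infinity. Lemma \ref{lem:psi}(ii), applied in both directions, gives
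\begin{equation}\label{eq:slow}
\Psi(tn)/\Psi(n)\to1 .
\end{equation}
Also $\loss_n(f^*)\to\loss^*$ in probability.

Let $\beta<\loss^*$. By \eqref{eq:III} and \eqref{eq:slow}, $-\Delta(\hat\theta)\ge\loss^*-\beta-o_P(1)$. Apply Lemma \ref{lem:dev} with a value of $\tau$ for which $C_2C_3/\tau\le(\loss^*-\beta)/2$. Then \eqref{eq:II} bounds $R(\hat f)$ from below by a positive constant.

Let $\beta>\loss^*$, and take $H=L^2\log^2L$. Lemma \ref{lem:psi}(i) gives $\lambda\Psi(H)\le\beta\log^2L/\log(n/L^2)\to0$. Comparing with $\theta_H$, we obtain $\Delta(\hat\theta)+\lambda S(\hat\theta)\le o(1)$. Since $\loss_n(\hat f)\ge0$, this implies
\[
\beta\,\Psi(H(\hat\theta))/\Psi(n)\le\loss^*+o_P(1).
\]
By \eqref{eq:slow}, $H(\hat\theta)=o_P(n)$. Now \eqref{eq:I} gives $R(\hat f)\to0$ in probability. \qed

\subsection{Proof of Theorem \ref{thm:local}}

Let $\varepsilon=n^{-2\alpha/(2\alpha+d)}$, $\theta^\circ=\theta_{n\varepsilon}$ and $k_n=\min\{N,\lceil\log n\rceil\}$. Then $\Delta(\theta^\circ)\le C\varepsilon$ and $H(\theta^\circ)\le\bar H:=Cn\varepsilon$. For a large constant $C'$, set
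\[
\lambda=C'k_n\varepsilon/\Psi(\bar H).
\]
By Lemma \ref{lem:psi}(ii), $\Psi(e\bar H)\ge(1+1/k_n)\Psi(\bar H)$. Thus $\lambda\Psi(e\bar H)\ge\lambda\Psi(\bar H)+C'\varepsilon$.

Let $\tilde\theta$ minimize the objective over the compact ball $\{S(\theta)\le\Psi(e\bar H)\}$. By \eqref{eq:I}, $\Delta(\tilde\theta)\ge-C\varepsilon$. Comparing with $\theta^\circ$ gives
\[
\lambda S(\tilde\theta)\le\lambda\Psi(\bar H)+C\varepsilon<\lambda\Psi(e\bar H)
\]
when $C'$ is large. So $\tilde\theta$ is interior to the ball, and is a local minimizer of \eqref{eq:obj}. By \eqref{eq:I} again,
\[
R(f_{\tilde\theta})\le2\big(\Delta(\theta^\circ)+\lambda\Psi(\bar H)\big)+C\varepsilon\le Ck_n\varepsilon .
\]

Since $N\ge2$ and $\bar H/L^2>4$, the index that attains $\psi(\bar H/L^2)$ is at least $2$. Hence $\Psi(n)\le(n/\bar H)^{1/2}\Psi(\bar H)$, and $\lambda/\lambda_c\le Ck_n\sqrt\varepsilon\to0$. Theorem \ref{thm:est}(a) therefore applies to all global minimizers. \qed

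\section{Lower bound of error}\label{app:low}

For $\lambda\ge c_1\lambda_c$, \eqref{eq:III} and the choice of $\tau$ give $C_2H(\hat\theta)/(\tau n)\le\lambda S(\hat\theta)/2$. Together with \eqref{eq:II} and minimality, this shows that for every $\theta^\circ$,
\begin{equation}\label{eq:key}
\tfrac12\lambda S(\hat\theta)\le\Delta(\theta^\circ)+\lambda S(\theta^\circ)+C\big(R(\hat f)+L^2/n\big).
\end{equation}
So an accurate minimizer has small capacity. We now construct targets that no network of small capacity approximates.

\begin{lemma}\label{lem:hard}
\emph{(a)} There is $\varphi\in\cB$ such that, for every $\gamma\in(0,1]$, the target $f^*=\gamma\varphi$ satisfies $R(g)\ge c\gamma^2$ for all affine $g$.

\emph{(b)} For every integer $J\ge1$ there is a random function $b_J\in\cB$ with $\|b_J\|_\infty\le CJ^{-\alpha/d}$ and the following property. Fix $\gamma\in(0,1]$ and $f_0$ with $|f_0|\le F$. With probability at least $1-e^{-J/16}$, the target $f^*=f_0+\gamma b_J$ satisfies $R(g)\ge c\gamma^2J^{-2\alpha/d}$ for all $g\in\cG$ with $|g|\le J/16$.
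\end{lemma}

\begin{proof}
(a) Choose a smooth $\varphi\in\cB$ that is not affine on $\cM$. A finite-dimensional space is closed under convergence in probability. So there is $c\in(0,1)$ with $\mu(|g-\varphi|>c)\ge c$ for all affine $g$. Apply this to $g/\gamma$. The claim follows because the logistic function is increasing and its derivative is bounded below on $[-F-1,F+1]$.

(b) In one chart, place $J$ rescaled copies of a fixed smooth bump, with disjoint supports, width $cJ^{-1/d}$ and height $cJ^{-\alpha/d}$. Let $b_J$ be their sum with independent uniform signs. In every chart, the derivatives of order $i\le r$ are $O(J^{(i-\alpha)/d})$. The modulus of smoothness is therefore $O(J^{-\alpha/d}\min\{1,tJ^{1/d}\}^r)$. Since $r>\alpha$, we get $b_J\in\cB$ if the height constant is small.

Fix $g$. On the support of one bump, the two possible functions $\eta_{f^*}$ are at squared $L^2(\mu)$ distance at least $c\gamma^2J^{-1-2\alpha/d}$. For at least one of the two signs, the squared distance to $\eta_g$ on that support is at least a quarter of this. By Hoeffding's inequality, at least $J/4$ bumps receive such a sign, except with probability $e^{-J/8}$. There are at most $e^{J/16}$ functions with $|g|\le J/16$, so a union bound finishes the proof.
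\end{proof}

\subsection{Proof of Theorem \ref{thm:est}(c)}

Let $H_*$ be the smallest $H\ge L^2$ with $H^{-2\alpha/d}\le\lambda_0\Psi(H)$. Note that $H_*\le n$. Put $\delta^2=\min\{1,\lambda_0\Psi(H_*)\}$. Then
\[
\min\{1,r(\lambda_0;L^2)\}\le2\delta^2,\qquad\delta^2\ge\max\{H_*^{-2\alpha/d},H_*/n\}\ge n^{-2\alpha/(2\alpha+d)}.
\]
In particular, $L^2/n=o(\delta^2)$.

Fix a small $\gamma>0$. We claim that there is $f^*\in\cB$ with $\|f^*\|_\infty\le C\gamma\delta$ such that, for large $n$,
\begin{equation}\label{eq:need}
R(f_\theta)\le c\gamma^2\delta^2\quad\Longrightarrow\quad H(\theta)\ge cH_* ,
\end{equation}
with constants independent of $\gamma$. Let $C_4\ge1$ be the constant in the code length bound of Lemma \ref{lem:code}.

If $H_*\le32C_4L^2$, take $f^*=\gamma\delta\varphi$. A network with $H(\theta)\le cL^2$ is within $1/n$ of an affine function. So Lemma \ref{lem:hard}(a) gives \eqref{eq:need}.

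If $H_*>32C_4L^2$, then $\delta=H_*^{-\alpha/d}$ by continuity. Let $J=\lceil H_*\rceil$, and take $f^*=\gamma b_J$ for a realization that satisfies Lemma \ref{lem:hard}(b) with $f_0=0$. A network with $H(\theta)\le H_*/(32C_4)$ is within $1/n$ of some $g$ with $|g|\le J/16$. Again \eqref{eq:need} follows.

Now suppose that $\lambda\ge c_1\lambda_0$ and that a global minimizer has $R(\hat f)\le c\gamma^2\delta^2$. By \eqref{eq:need} and concavity, $\lambda S(\hat\theta)\ge c\delta^2$. By \eqref{eq:key} with $\theta^\circ=0$ and by \eqref{eq:comp}, $\lambda S(\hat\theta)\le C\gamma^2\delta^2+o(\delta^2)$. These bounds are contradictory when $\gamma$ is a small enough constant. \qed

\subsection{Proof of Corollary \ref{cor:rate}}

Theorem \ref{thm:est}(b) with $\lambda=C_1\lambda_c$ gives the upper bound $Cr(\lambda_c;L^2\log^2L)$. Parts (a) and (c), with $\lambda_0=\lambda_c$, hold on the same event. Together they give the lower bound $c\min\{1,r(\lambda_c;L^2)\}$ for all $\lambda$.

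\emph{Fixed $N$.} We have $\psi(h)\asymp\min\{h,h^{1/N}\}$, and therefore
\[
\lambda_c\Psi(H)\asymp\min\big\{H/n_{\rm eff},\,(H/n)^{1/N}\big\}.
\]
Up to constants, the sum of this and $H^{-2\alpha/d}$ is minimized at $H=n_{\rm eff}^{d/(2\alpha+d)}$ or at $H=n^{d/(2N\alpha+d)}$. Both values exceed $L^2\log^2L$ for large $n$, because $n_{\rm eff}\ge n^{1/N}$. This proves (b). For $\rho=1$ and large $n$, the minimum in (b) is its first term, which gives the rate in (a).

\emph{$N\ge\log n$ and $\rho=1$.} Here $\Psi(H)\asymp1+\log(H/L^2)$ for $L^2\le H\le n$. So $r(\lambda_c;L^2)\ge\lambda_c\asymp1/\log n$. Taking $H$ to be a large power of $\log n$ gives the upper bound in (c).

\emph{A target independent of $n$.} Let $\rho=1$, fix $N$, and put $H_n=n^{d/(2N\alpha+d)}$. By Theorem \ref{thm:est}(a), it suffices to consider minimizers with $\lambda\ge c_1\lambda_c$ and $R(\hat f)\le\varepsilon_n$. For any $f^*\in\cB$, \eqref{eq:key} with $\theta^\circ=\theta_{H_n}$ gives $\lambda_cS(\hat\theta)\le C\varepsilon_n$. Hence $H(\hat\theta)\le CH_n$. By Lemma \ref{lem:code}, $\hat f$ is within $1/n$ of some $g$ with $|g|\le2^{j_n}/16$, where the integer $j_n$ satisfies $2^{j_n}\asymp H_n$ and does not depend on $f^*$.

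Take $f^*=\sum_{j\ge1}b_{2^j}/(2j^2)\in\cB$, with independent summands. Condition on all summands except the $j_n$-th, and apply Lemma \ref{lem:hard}(b). The failure probabilities are summable over $n$ and the admissible $L$. By the Borel--Cantelli lemma, for almost every such $f^*$ and all large $n$, every $g$ with $|g|\le2^{j_n}/16$ has $R(g)\ge c\,\varepsilon_n/\log^4n$. Since $1/n=o(\varepsilon_n/\log^4n)$, the same bound holds for $\hat f$ with a smaller constant. \qed

\section{Supporting lemma}

\begin{lemma}\label{lem:psi}
\emph{(i)} The function $\psi$ is continuous, concave and strictly increasing, with $\psi(0)=0$ and $1+\log h\le\psi(h)\le h$. Consequently, $\Psi(tH)\le t\Psi(H)$ for $t\ge1$, $\Psi(tH)\ge t\Psi(H)$ for $0\le t\le1$, and $\lambda_c\Psi(H)\ge\min\{1,H/n\}$.

\emph{(ii)} The minimum that defines $\psi(h)$ is attained at some $k\le\max\{1,\lceil\log h\rceil\}$. For any minimizing $k$ and any $t>0$, $\psi(th)\le t^{1/k}\psi(h)$.

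\emph{(iii)} If $H\ge L^2$ and $t\ge1$, then $\Psi(tH)\ge\Psi(H)+\rho^{-1}\log t$.

\emph{(iv)} If $1\le k\le N$, and $k$ nonnegative numbers have sum at most $\psi(h)$, then their product is at most $h$.
\end{lemma}

\begin{proof}
(i) The function $\psi$ is a minimum of finitely many continuous, concave, strictly increasing functions. Moreover, $kh^{1/k}\ge k+\log h$, and $k=1$ gives the upper bound.

(ii) The map $k\mapsto kh^{1/k}$ is increasing for $k\ge\log h$. For the second claim, use the same index at $th$.

(iii) For every $k$,
\[
k(th)^{1/k}\ge kh^{1/k}+h^{1/k}\log t\ge\psi(h)+\min\{1,h\}\log t .
\]
Take $h=H/(L^2\rho)\ge1/\rho$.

(iv) By the AM--GM inequality, the product is at most $(\psi(h)/k)^k\le h$.
\end{proof}

\end{document}
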